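\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsfonts,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\proof{{\it Proof}.\quad}
\def\endproof{\hfill$\Box$\medskip}
\def\R{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bR{\mathbf{R}}
\def\mA{\mathbb{A}}
\def\mG{\mathbb{G}}
\def\mH{\mathbb{H}}
\def\mX{\mathbb{X}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{\LARGE\bf Linear-Quadratic Mean Field Games with Identical Players: the emergence of major players and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary linear feedback Nash equilibria of the discounted linear-quadratic (LQ) game of $N$ identical players with independent noises, without assuming that the equilibria are symmetric. Under a stability bound uniform in $N$, every limit of the mean field is described by a Nash certainty equivalence (NCE) system that may contain major players and common noise, although the game contains neither. Conversely, every nondegenerate finite dimensional solution of this system is a limit of exact equilibria. If the mean field game is determinate, neither feature appears, and uniformly stable sequences of equilibria are eventually unique and symmetric. Both features do appear on a nonempty open set of parameters in every dimension. In a scalar example, uniformly stable sequences exist and all their limits are random.
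\end{abstract}

\section{Introduction}

In mean field games with a major player, which originate in \cite{H10}, one agent has an effect on the population that persists as the population grows. In the LQ theory \cite{FJC18,H10,H21,MH20} and in the nonlinear theory \cite{CCP20,DM25}, this agent is singled out by the data of the model. The same is true of a common noise \cite{CDLL19}. We show that a game of identical players with independent noises can produce both in equilibrium.

Our starting point is the comparison of solution methods by Huang \cite{H21}. For LQ models with a major player on a finite horizon, he shows that the NCE equation system is equivalent to the master equations restricted to quadratic solutions. For homogeneous minor players it is also equivalent to asymptotic solvability, that is, to the existence of suitably bounded feedback Nash equilibria for all large populations. The latter result relies on symmetry. The Riccati differential equations have at most one solution, so identical players use identical strategies and the equations reduce to a fixed number of blocks \cite{HZ20,MH20}.

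The original NCE models \cite{H10,HCM07} have an infinite horizon. There the Riccati equations are algebraic, and nothing forces an equilibrium to be symmetric. We ask which limiting system then corresponds to asymptotic solvability. We consider all sequences of stationary linear feedback equilibria that are uniformly stable (Definition \ref{def:us}), and obtain the following answers.

\begin{itemize}
\item[i)] Every limit of the mean field comes from an NCE system with at most countably many major players and finitely many common noise factors (Theorem \ref{th:limit}). With one major player and no factor, this is the algebraic NCE system of \cite{H10,H21} for a major player who does not enter the dynamics or costs of the others.
\item[ii)] Every nondegenerate finite dimensional solution of that system is a limit of exact Nash equilibria (Theorem \ref{th:real}).
\item[iii)] If the mean field game has at most one decaying solution for each initial mean, then no major player or common noise appears. Uniformly stable sequences are then eventually unique and symmetric, and they converge at rate $1/N$ (Theorem \ref{th:det}).
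\item[iv)] Under explicit spectral and sign conditions, which hold on a nonempty open set of parameters in each dimension, there are at least $(1-o(1))2^N$ equilibria. Among their limits are one with common noise and, for each large $m$, one with exactly $m$ major players (Theorem \ref{th:exist}). In a scalar example, no uniformly stable sequence has a deterministic limit (Theorem \ref{th:ex}).
\end{itemize}

A player becomes major when the others use her state to forecast the mean field, and their reaction confirms the forecast. She then takes this influence into account. Common noise arises when many players have influences of order $N^{-1/2}$. Each of them departs from mean field behavior only by $O(N^{-1/2})$, but these departures add up to a term of order one, which constrains the intensity of the noise.

Large population limits of LQ games on long or infinite horizons are studied in \cite{BP14} for feedback on a player's own state, and in \cite{CiR24,R26} for closed-loop equilibria under structural conditions such as monotonicity. Lacker \cite{L20} shows that on a finite horizon the limits of closed-loop equilibria are weak mean field equilibria, which may be random. A random selection at a singular initial point is analyzed in \cite{DF20}. Cardaliaguet and Rainer \cite{CR20} obtain many limits in an ergodic game by means of punishment strategies with memory, whereas our equilibria are stationary and Markov. Multiple equilibria of LQ games with a common state, including asymmetric ones, are known \cite{CBZ26,E05}. The eigenvalue count for determinacy is that of Blanchard and Kahn \cite{BK80}. Sunspot equilibria and their link to indeterminacy are familiar in economics \cite{BF94,CS83}, as is the idea that strategic interaction can turn independent shocks into aggregate risk \cite{J87}. Here there is no external signal: the sunspot is built from states that the players control.

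Section \ref{sec:model} describes the game, and Section \ref{sec:nce} introduces the extended NCE system. Section \ref{sec:as} relates this system to asymptotic solvability. Section \ref{sec:ex} constructs solutions with major players or common noise, and Section \ref{sec:con} concludes. Appendix A contains the estimates for arbitrary equilibria.

{\it Notation:} For matrices, $|\cdot|$ is the Frobenius norm, and $|x|_Q^2=x^TQx$. The Hilbert--Schmidt norm of a linear map is $\|\cdot\|$. For $\delta\ge0$, $L^2_\delta$ is the space of functions on $[0,\infty)$ with finite norm $|f|_\delta=(\int_0^\infty e^{2\delta t}|f|^2dt)^{1/2}$, and $L^2=L_0^2$. If $\cV$ is a quadratic form, $\cV(\cdot\,;\cdot)$ is its symmetric bilinear form. Constants $C$ do not depend on $N$ or on the player.

\section{The LQ Game with Identical Players}\label{sec:model}

Player $i$, $1\le i\le N$, has state $X_i\in\R^n$, control $u_i\in\R^{n_1}$, and dynamics and cost
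\begin{align}
dX_i&=(AX_i+Bu_i+FX^{(N)})dt+DdW_i,\qquad X^{(N)}=\frac1N\sum_{j=1}^NX_j,\label{dyn}\\
J_i&=E\int_0^\infty e^{-\rho t}\big(|X_i-\Gamma X^{(N)}|_Q^2+|u_i|^2\big)dt.\label{cost}
\end{align}
The $W_i$ are independent standard Brownian motions. A positive definite control weight can be absorbed into $B$. Put $A_\rho=A-\frac\rho2I$ and $M=BB^T$. The following assumption is in force throughout.

\medskip
({\bf A1}) $\rho>0$, $Q>0$, $DD^T>0$, and $(A_\rho,B)$ is stabilizable.

\subsection{Stationary feedback equilibria}

Let each $u_i$ be a linear function of $\bx=(x_1,\dots,x_N)$. Removing the noise and absorbing the discount gives the closed-loop system $\dot\bx=\bA\bx$, where
\begin{equation}\label{det}
\dot x_i=A_\rho x_i+Bu_i+Fz,\qquad z=\frac1N\sum_jx_j .
\end{equation}
If $\bA$ is Hurwitz, let $V_i(\bx)=\bx^T\mathbf P_i\bx=\int_0^\infty(|x_i-\Gamma z|_Q^2+|u_i|^2)dt$.

\begin{definition}\label{def:eq}
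The linear feedback laws $(u_1,\dots,u_N)$ form an equilibrium if $\bA$ is Hurwitz and $u_i=-\frac12B^T\partial_{x_i}V_i$ for every $i$.
\end{definition}

This says that $(\mathbf P_1,\dots,\mathbf P_N)$ is a stabilizing solution of the coupled algebraic Riccati equations, which is the usual notion \cite{E05}. By completion of squares, each $u_i$ then minimizes $J_i$ among all adapted deviations with $E\int_0^\infty e^{-\rho t}(\sum_j|X_j|^2+|u_i|^2)dt<\infty$. See also Remark \ref{rem:dev}.

\begin{definition}\label{def:us}
A sequence of equilibria, indexed by an infinite set of values of $N$, is uniformly stable if there is $\rho'\in(0,\rho)$ such that, for every $\alpha_0\in\R^n$ and independent Gaussian initial states with mean $\alpha_0$ and covariance $I$,
\[
\sup_N\max_iE\int_0^\infty e^{-\rho't}(|X_i|^2+|u_i|^2)dt<\infty .
\]
The games are asymptotically solvable if such a sequence exists for all large $N$.
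\end{definition}

For example, the bound holds if the second moments of all states and controls are bounded uniformly in $N$ and $t$. It takes the place of the $l_1$ bound on the matrices $\mathbf P_i$ in \cite{H21,HZ20,MH20}, and it does not require the influence of any player to be small.

\subsection{The response to a given mean field}

Let $\Pi$ be the stabilizing solution of $\Pi A_\rho+A_\rho^T\Pi-\Pi M\Pi+Q=0$, so that $A_c=A_\rho-M\Pi$ is Hurwitz. For a path $z\in L^2$ and $x\in\R^n$, define
\begin{align*}
s_z(t)&=\int_0^\infty e^{A_c^Tr}(\Pi F-Q\Gamma)z(t+r)dr,\\
\cV(x,z)&=x^T\Pi x+2x^Ts_z(0)+\int_0^\infty\big(|\Gamma z|_Q^2+2s_z^TFz-s_z^TMs_z\big)dt .
\end{align*}
Then $\cV$ is a bounded quadratic form on $\R^n\times L^2$. Suppose $\dot x=A_\rho x+Bu+Fz$ with $x,u\in L^2$, and put $v=u+B^T(\Pi x+s_z)$. Differentiating $x^T\Pi x+2x^Ts_z$ gives
\begin{equation}\label{square}
\int_0^\infty(|x-\Gamma z|_Q^2+|u|^2)dt=\cV(x(0),z)+|v|_0^2,\qquad \dot x=A_cx+Fz-Ms_z+Bv .
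\end{equation}
A player who takes $z$ as given chooses $v=0$. If all players do so, then $w=(z,s_z)$ solves $\dot w=\mH w$, where
\[
\mH=\begin{bmatrix}A_c+F&-M\\ Q\Gamma-\Pi F&-A_c^T\end{bmatrix}.
\]
Let $\cS$ be the spectral subspace of $\mH$ for the open left half plane, let $\pi$ be the spectral projection onto it, and set
\[
\cS_0=\{(z,s)\in\cS: z=0\}.
\]
We call the mean field game {\it determinate} if $\cS_0=\{0\}$. For $w\in\cS$ and $(z(t),s(t))=e^{\mH t}w$, put
\[
\cW(w)=\cV(z(0),z)=\int_0^\infty\big(|(I-\Gamma)z|_Q^2+|B^T(\Pi z+s)|^2\big)dt .
\]
For small $\delta>0$, the matrix $\mH+\delta I$ has no imaginary eigenvalue and has stable subspace $\cS$. By variation of constants, if $w,f\in L^2_\delta$ and $\dot w=\mH w+f$, then
\begin{equation}\label{dich}
|w(0)-\pi w(0)|+|w-e^{\mH\,\cdot}\pi w(0)|_\delta\le C|f|_\delta .
\end{equation}

In an equilibrium of the $N$-player game, $s_z(0)$ is a linear function of the initial state:
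\begin{equation}\label{infl}
s(\bx)=\sum_{j=1}^Ng_j^Nx_j .
\end{equation}
We call $g_j^N\in\R^{n\times n}$ the {\it influence} of player $j$.

\section{The NCE System with Major Players and Common Noise}\label{sec:nce}

Fix $k\in\{0,1,\dots,\infty\}$ and an integer $p\ge0$. Following the state augmentation of \cite{H10}, let $\mX$ be the Hilbert space of square summable vectors
\[
\xi=\big(z,(y_j)_{j\le k},(\zeta_\alpha)_{\alpha\le p}\big)
\]
with components in $\R^n$. Here $z$ is the mean field, and $x_j=z+y_j$ is the state of an individually tracked player. The factor $\zeta_\alpha$ stands for a sum $\sum_je_{\alpha j}x_j$ with many small weights, where $\sum_je_{\alpha j}=0$ and $\sum_je_{\alpha j}^2=1$.

The unknowns are bounded linear maps $v_j,\hat v_\alpha:\mX\to\R^{n_1}$ with $\sum_j\|v_j\|^2<\infty$, and a bounded linear map
\[
s(\xi)=\Lambda z+\sum_jg_jy_j+\sum_\alpha\hat g_\alpha\zeta_\alpha\in\R^n .
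\]
They define a bounded operator $\mA$ through the system $\dot\xi=\mA\xi$ given by
\begin{equation}\label{aug}
\dot z=(A_c+F)z-Ms,\qquad \dot y_j=A_cy_j+Bv_j,\qquad \dot\zeta_\alpha=A_c\zeta_\alpha+B\hat v_\alpha .
\end{equation}
Suppose $e^{\mA t}$ is exponentially stable. Write $z^\xi$ for the path of $z$ started from $\xi$, let $u_j=v_j-B^T(\Pi x_j+s)$, and put
\[
V_j(\xi)=\int_0^\infty(|x_j-\Gamma z|_Q^2+|u_j|^2)dt,\qquad \bar V(\xi)=\cV(z,z^\xi).
\]
The consistency conditions are
\begin{align}
s(\xi)&=s_{z^\xi}(0),\label{E1}\\
u_j&=-\tfrac12B^T\partial_{y_j}V_j,\qquad j\le k,\label{E2}\\
\hat v_\alpha&=-\tfrac12B^T\partial_{\zeta_\alpha}\bar V,\qquad \alpha\le p.\label{E3}
\end{align}

\begin{definition}
A solution of the NCE system of order $(k,p)$ is a family $\theta=(s,(v_j),(\hat v_\alpha))$ for which $e^{\mA t}$ is exponentially stable and \eqref{E1}--\eqref{E3} hold. Player $j$ is major if $g_j\ne0$. The solution has common noise if some $\hat g_\alpha\ne0$. A solution with $k<\infty$ is nondegenerate if the Jacobian of \eqref{E1}--\eqref{E3} with respect to $\theta$ is invertible.
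\end{definition}

\begin{remark}
Order $(0,0)$ gives the usual nonsymmetric algebraic Riccati equation for $\Lambda$. Order $(1,0)$ gives the algebraic NCE system of \emph{\cite{H10}} (see \emph{\cite[Remark 1]{H21}}), for a major player who has the same dynamics and cost as the others and with $G=\Gamma_1=0$. Condition \eqref{E3} has no counterpart there. It says that the players who make up a factor jointly push it down the gradient of the representative cost.
\end{remark}

\begin{lemma}\label{lem:G}
Let $\mG\xi=(z,s(\xi))$ and suppose $e^{\mA t}$ is exponentially stable. Then \eqref{E1} is equivalent to $\mG\mA=\mH\mG$, and it implies that $\mG$ has range in $\cS$ and $\bar V=\cW\circ\mG$. If $k<\infty$ and \eqref{E1} holds to first order along a curve through a solution, then so do these three conclusions.
\end{lemma}

\proof Let $r$ be the difference of the two sides of \eqref{E1}. Then $\mG\mA-\mH\mG=(0,r\mA+A_c^Tr)$, and $r\mapsto r\mA+A_c^Tr$ is injective because both operators are stable. This proves the equivalence. The other assertions follow from \eqref{dich} applied to $w(t)=\mG e^{\mA t}\xi$, for which $|f|_\delta\le C\|r\||\xi|$ when $\delta$ is small. \endproof

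In particular, the columns of $(0,g_j)$ and $(0,\hat g_\alpha)$ lie in $\cS_0$. Restoring the discount and the noise, we define the {\it mean field} $\bar Z$ of a solution by
\begin{equation}\label{sde}
d\begin{bmatrix}\bar Z\\ \bar S\end{bmatrix}=\Big(\mH+\frac\rho2I\Big)\begin{bmatrix}\bar Z\\ \bar S\end{bmatrix}dt+\begin{bmatrix}0\\ \sum_jg_jDdW_j+\sum_\alpha\hat g_\alpha Dd\hat W_\alpha\end{bmatrix},
\end{equation}
with $\bar Z(0)=\alpha_0$, $\bar S(0)=\Lambda\alpha_0$ and independent Brownian motions $W_j,\hat W_\alpha$. A nonzero trajectory in $\cS$ has $z\not\equiv0$, since $s=s_z$. Hence $\bar Z$ is random exactly when there is a major player or common noise.

\section{Asymptotic Solvability and Its Relation to the NCE System}\label{sec:as}

In statements about the law of $X^{(N)}$ we take $X_i(0)=\alpha_0$ for all $i$. Convergence in law refers to $C([0,T];\R^n)$ for every $T$.

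\subsection{Limits of equilibria}

\begin{theorem}\label{th:limit}
Every uniformly stable sequence of equilibria has a subsequence along which $X^{(N)}$ converges in law to the mean field of a solution of the NCE system of order $(\infty,p)$, with $p\le n^2$. After a relabeling of the players,
\[
g_j=\lim_Ng_j^N,\qquad \sum_\alpha|\hat g_\alpha|^2=\lim_N\sum_j|g_j^N|^2-\sum_j|g_j|^2 .
\]
\end{theorem}

\proof See Appendix A. \endproof

The main difficulty is that a small influence does not by itself make a player behave as a minor player. She might be stabilizing a mode that the feedback of the others makes unstable. Lemma \ref{lem:trace} bounds the number of such players independently of $N$.

\begin{theorem}\label{th:det}
Suppose the mean field game is determinate. Then the games are asymptotically solvable if and only if $\dim\cS=n$. In this case $\cS$ is the graph of a matrix $\Lambda$, and the following hold.

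\emph{i)} Any two uniformly stable sequences coincide for all large $N$ at which both are defined, and they are then symmetric.

\emph{ii)} For such a sequence, all large $N$ and every $i$,
\[
|u_i(\bx)+B^T(\Pi x_i+\Lambda z)|\le\frac CN\Big(|z|^2+\sum_j|x_j-z|^2\Big)^{1/2}.
\]
\end{theorem}

\proof See Appendix A. \endproof

\begin{remark}
Determinacy holds under the monotonicity condition $F=0$, $Q(I-\Gamma)+(I-\Gamma)^TQ>0$. Indeed, along $\dot w=\mH w$ the derivative of $z^T(\Pi z+s)$ is $-|B^T(\Pi z+s)|^2-z^TQ(I-\Gamma)z$, so a decaying trajectory with $z(0)=0$ vanishes.
\end{remark}

\subsection{Construction of equilibria}

\begin{theorem}\label{th:real}
Let $\theta^0$ be a nondegenerate solution of order $(k,p)$ with $k<\infty$. There is $m_0$ with the following property. Choose any $k$ players and any partition of the others into $p+1$ groups, the smallest of which has size $m\ge m_0$. Then the $N$-player game has an equilibrium whose aggregate feedback laws, in the coordinates \eqref{coord} below, are within $Cm^{-1/2}$ of $\theta^0$. Every sequence of these equilibria is uniformly stable. If $m\to\infty$, then $X^{(N)}$ converges in law to the mean field of $\theta^0$.
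\end{theorem}

\proof Let the chosen players be $1,\dots,k$. Consider the vectors in $\R^N$ that vanish on these players, are constant on each group, and have sum zero. Take an orthonormal basis $e_1,\dots,e_p$ of this space, so that $|e_{\alpha i}|\le m^{-1/2}$. Define $\xi$ by
\begin{equation}\label{coord}
z=\frac1N\sum_ix_i,\qquad y_j=x_j-z\quad(j\le k),\qquad \zeta_\alpha=\sum_ie_{\alpha i}x_i .
\end{equation}
Thus $\xi=\sum_i\beta_i\otimes x_i$ with $\beta_i\in\R^{1+k+p}$ and $\sum_i|\beta_i|^2\le C$. For $i>k$ we have $|\beta_i|\le Cm^{-1/2}$, and the mean state in the group of $i$ is
\begin{equation}\label{gmean}
z-\frac1{N-k}\sum_{j\le k}y_j+\sum_\alpha e_{\alpha i}\zeta_\alpha=z+O(m^{-1/2}|\xi|).
\end{equation}
Write $\partial_\beta=\sum_l\beta^l\partial_{\xi_l}$, where $\xi_l$ runs over the components of $\xi$.

As unknowns we take $\theta$ near $\theta^0$ and one more linear map $\bar v:\mX\to\R^{n_1}$ near zero. Modify \eqref{aug} by adding $B\bar v$ to $\dot z$ and subtracting it from each $\dot y_j$. The resulting $\mA$ is Hurwitz. Put $s^*(\xi)=s_{z^\xi}(0)$ and $U(x,\xi)=\cV(x,z^\xi)$.

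Consider a player with weight vector $\beta$ who uses $u=L(x,\xi)-B^T(\Pi x+s^*)$, where $L$ is a small linear map. By \eqref{square} her cost is $U+O_L$. Here $O_L(x,\xi)=\int_0^\infty|L|^2dt$ is computed along $\dot\xi=\mA\xi$ and her own closed-loop dynamics. The condition in Definition \ref{def:eq} reads
\[
L=-\tfrac12B^T\big(\partial_\beta U+(\partial_x+\partial_\beta)O_L\big).
\]
The form $O_L$ is analytic in $(\theta,\bar v,L)$ and is $O(\|L\|^2)$. For small $\beta$, the implicit function theorem gives an analytic solution
\begin{equation}\label{Lbeta}
L_\beta=-\tfrac12B^T\partial_\beta U+O(|\beta|^2),
\end{equation}
and the remainder bound also holds for derivatives in $(\theta,\bar v)$. Set $v_i=L_{\beta_i}(x_i,\xi)$ for $i>k$, and impose
\begin{equation}\label{finite}
s=s^*,\qquad u_j=-\tfrac12B^T\partial_{\beta_j}V_j\ \ (j\le k),\qquad
\hat v_\alpha=\sum_ie_{\alpha i}v_i,\qquad \bar v=\frac1N\sum_iv_i .
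\end{equation}

Since $\beta_i$ is constant on each group, we may replace $x_i$ by \eqref{gmean} in the two sums. They are therefore linear functions of $\xi$. Moreover $\sum_ie_{\alpha i}\partial_{\beta_i}=\partial_{\zeta_\alpha}$, and for $j\le k$ the vector $\beta_j$ is within $C/N$ of the unit vector for $y_j$. By \eqref{gmean} and \eqref{Lbeta}, the system \eqref{finite} differs from
\[
\text{\eqref{E1}--\eqref{E3} together with }\bar v=0
\]
by $O(m^{-1/2})$ in $C^1$, on a fixed neighborhood of $(\theta^0,0)$. The latter system has a block triangular, invertible Jacobian at $(\theta^0,0)$. Hence \eqref{finite} has a solution within $Cm^{-1/2}$ of that point when $m\ge m_0$.

For this solution, the laws $u_i=v_i-B^T(\Pi x_i+s)$ do generate $\dot\xi=\mA\xi$. Each $x_i$ with $i>k$ is driven by $\xi$ and has its own matrix close to $A_c$. Thus $\bA$ is Hurwitz, and we have an equilibrium. The pairs $(x_i,\xi)$ decay at a uniform exponential rate, and $\sum_i|\beta_i|^2+|\sum_i\beta_i|\le C$. This gives uniform stability. Finally, the process $\sum_i\beta_i\otimes X_i$ solves a linear stochastic equation of fixed dimension. As $m\to\infty$, its coefficients converge to those of \eqref{aug} with the discount restored and with independent noises $DdW_j$ in $y_j$ and $Dd\hat W_\alpha$ in $\zeta_\alpha$. Lemma \ref{lem:G} gives \eqref{sde}. \endproof

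\begin{remark}\label{rem:dev}
For a player $i>k$, the control problem with state $(x_i,\xi)$ is a small perturbation of one in which $\xi$ is autonomous and stable. Since $Q>0$, it is detectable from the cost once $m_0$ is large. Every deviation with finite cost then satisfies the integrability condition stated after Definition \ref{def:eq}. Thus these players are optimal among all adapted deviations.
\end{remark}

\section{Existence of Major Players and Common Noise}\label{sec:ex}

\subsection{A criterion in arbitrary dimension}

\begin{theorem}\label{th:exist}
Suppose $\dim\cS=n+1$ and $\cS_0$ is a line spanned by $b$. Suppose $A_c$ has a real, algebraically simple eigenvalue $\nu$ that is not an eigenvalue of $\mH$, with a left eigenvector $\ell$ such that $B^T\ell\ne0$. Assume
\begin{equation}\label{sign}
\sigma:=\cW\big(b\,;(\nu I-\mH)^{-1}b\big)>0,
\end{equation}
and normalize $\ell$ by $|B^T\ell|^2=1/\sigma$. Then the following hold.

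\emph{i)} The NCE system has a nondegenerate solution of order $(0,1)$ with $(0,\hat g_1)=b\ell^T$. Its mean field is driven by common noise and is a limit of uniformly stable equilibria.

\emph{ii)} For every sufficiently large $m$, there is a uniformly stable sequence whose limit has exactly $m$ major players and no common noise.

\emph{iii)} The $N$-player game has at least $(1-o(1))2^N$ equilibria, all obeying the same stability bound.
\end{theorem}

\proof i) The maps $\mG:(z,\zeta)\mapsto(z,s)$ with range in $\cS$ are parametrized by a vector $\ell\in\R^n$ and a linear functional $\omega$ on $\cS$ with $\omega(b)=1$, through the relation $\omega(\mG\xi)=\ell^T\zeta$. In particular $\mG(0,\zeta)=b\ell^T\zeta$. By Lemma \ref{lem:G}, condition \eqref{E3} becomes
\[
\hat v=-B^T\ell\;\cW(b\,;\mG\xi).
\]
The map $\mG\mA-\mH\mG$ has range in $\cS_0$, so it vanishes exactly when its composition with $\omega$ does. This means
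\[
\ell^TA_c\zeta=\psi(\mG\xi),\qquad \psi:=\omega\circ\mH+|B^T\ell|^2\,\cW(b\,;\cdot).
\]
Take $z=0$ and then $\zeta=0$, and treat $\nu=\psi(b)$ as a further unknown. The system becomes
\begin{equation}\label{red}
\ell^TA_c=\nu\ell^T,\qquad \omega\circ(\nu I-\mH)=|B^T\ell|^2\,\cW(b\,;\cdot),\qquad \omega(b)=1 .
\end{equation}
For the given $\nu$ and $\ell$, the second equation defines $\omega$, and the third is $|B^T\ell|^2\sigma=1$. The map $\mG$ is onto $\cS$, and $\mA$ acts as $A_c$ on $\ker\mG$. Hence $\mA$ is Hurwitz, and we have a solution.

By Lemma \ref{lem:G}, a vector in the kernel of the Jacobian gives a solution $(\ell',\nu',\omega')$ of the linearization of \eqref{red}. Simplicity of $\nu$ gives $\nu'=0$ and $\ell'=t\ell$ for some $t$. The second equation gives $\omega'=2t\omega$, and the third gives $t=0$. The variations of $\mG$ and $\hat v$ therefore vanish, so the solution is nondegenerate. Theorem \ref{th:real} applies.

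ii) In the equilibria of Theorem \ref{th:real} we have $g_j^N=\Lambda^N/N+\hat g^Ne_{1j}$, where $\Lambda^N$ is bounded and $\hat g^N$ is close to $\hat g_1\ne0$. Keep one group of fixed size $m$ and let $N\to\infty$. On that group $|e_{1j}|\to m^{-1/2}$, and on the other group $\sum e_{1j}^2\to0$. Now apply Theorem \ref{th:limit}.

iii) For each subset of players such that it and its complement have at least $m_0$ elements, choose $e_1$ positive on the subset. The formula for $g_j^N$ shows that different subsets give different equilibria. \endproof

\subsection{The scalar model}

\begin{theorem}\label{th:scalar}
Let $n=n_1=1$ and $B=1$. A solution of the NCE system that has a major player has only finitely many of them and has no common noise. A limit in Theorem \ref{th:limit} that has common noise satisfies $\hat g_1^2=1/\sigma$, provided that $A_c$ is not an eigenvalue of $\mH$. Here $\sigma$ is given by \eqref{sign} with $b=(0,1)$ and $\nu=A_c$.
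\end{theorem}

\proof Consider the invariant subspace $\mathcal N=\ker\mG$. Along trajectories in $\mathcal N$ we have $z=s=\hat v_\alpha=0$. Let $\Upsilon_j$ be the path of $v_j$ started from the unit vector for $y_j$. Then $|\Upsilon_j|_0\le C\|v_j\|$. By \eqref{square} and \eqref{E2}, on $\mathcal N$,
\[
v_j+\int_0^\infty\Upsilon_j(r)\,v_j\circ e^{\mA r}dr+g_jy_j=0 .
\]
Since $v_j=y_j\circ(\mA-A_c)$, this says that $y_j\circ\Delta_j(\mA)=0$ on $\mathcal N$, where
\[
\Delta_j(\mu)=(\mu-A_c)\Big(1+\int_0^\infty\Upsilon_j(r)e^{\mu r}dr\Big)+g_j .
\]

Fix a half plane $\operatorname{Re}\mu<-c<0$ that contains $A_c$ and the spectrum of $\mA$. If $k=\infty$, then $g_j\to0$ and $|\Upsilon_j|_0\to0$. By Rouch\'e's theorem there is $j_0$ such that, for $j>j_0$, the function $\Delta_j$ has exactly one zero $\mu_j$ in this half plane, counted with multiplicity, and $\mu_j\to A_c$. Hence $y_j\circ\mA=\mu_jy_j$ on $\mathcal N$ for $j>j_0$. If $k<\infty$, put $j_0=k$.

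Suppose there is a major player. We may take $j_0$ at least as large as her index. For a major $j\le j_0$ we have $\Delta_j(A_c)=g_j\ne0$. Choose a closed disc centered at $A_c$ on which none of these finitely many functions vanishes. As $\mA-A_c$ is compact, we can arrange that its boundary avoids the spectrum and all $\mu_j$. Let $P$ be the Riesz projection of $\mA|_{\mathcal N}$ for this disc, and let $\mathcal J$ be the set of $j>j_0$ with $\mu_j$ in the disc. Then $\zeta_\alpha\circ P=\zeta_\alpha$, and $y_j\circ P=y_j$ for $j\in\mathcal J$, while $y_j\circ P=0$ for every other major player. Since $s\circ P=0$,
\[
\sum_{j\in\mathcal J}g_jy_j+\sum_\alpha\hat g_\alpha\zeta_\alpha=0\quad\text{on }\mathcal N .
\]
These coordinates can be prescribed freely in $\mathcal N$, by adjusting the state of a major player outside $\mathcal J$. Thus all their coefficients vanish. The set $\mathcal J$ omits only finitely many indices, which proves the first assertion.

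In a limit with common noise we therefore have $s=\Lambda z+\hat g_1\zeta_1$ and $\cS=\R^2$. The pair $(z,\zeta_1)$ is autonomous and gives a solution of order $(0,1)$, so \eqref{red} yields $\hat g_1^2\sigma=1$. \endproof

Thus a scalar limit is classical, or has finitely many major players, or has common noise alone. The next example has limits of the last two kinds and none of the first.

\begin{theorem}\label{th:ex}
Let $n=n_1=1$, $A=\rho/2$, $B=Q=1$, $F=-2$ and $\Gamma=3$.

\emph{i)} The games are asymptotically solvable, but no uniformly stable sequence consists of symmetric equilibria. Every limit in law of $X^{(N)}$ along a uniformly stable sequence is random.

\emph{ii)} Theorem \ref{th:exist} applies, with $\hat g_1^2=4/3$.

\emph{iii)} There are exactly two solutions of order $(1,0)$. Both are nondegenerate and have a major player, so both are limits of uniformly stable equilibria.
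\end{theorem}

\proof We have $\Pi=1$, $A_c=-1$ and
\[
\mH=\begin{bmatrix}-3&-1\\5&1\end{bmatrix},\qquad \cW(z,s)=\frac{15}4z^2+\frac72zs+\frac54s^2 .
\]
The eigenvalues of $\mH$ are $-1\pm i$, so $\cS=\R^2$. With $b=(0,1)$ we get $(-I-\mH)^{-1}b=(-1,2)$ and $\sigma=3/4$. This proves ii) and asymptotic solvability.

For a solution with no major player and no common noise, the graph of $\Lambda$ would be a real invariant line of $\mH$. There is no such line, so all limits are random by Theorem \ref{th:limit}. A symmetric uniformly stable sequence has $g_j^N=O(1/N)$, because $\sum_jg_j^N$ is bounded (see \eqref{apriori}). Its limit would have no major player and no common noise. This proves i).

For iii), write the dynamics of the tracked player and of the mean field as
\[
\dot x=-2z+u,\qquad \dot z=\kappa z+\gamma x .
\]
Here $(\kappa,\gamma)$ parametrizes $s$, and $g_1=-\gamma$. By the preceding paragraph $\gamma\ne0$. The system is then controllable. It is also detectable from $x-3z$, since an eigenvector with $x=3z$ has eigenvalue $-2/3$. Condition \eqref{E2} says that $u$ is the optimal regulator for the given $(\kappa,\gamma)$. By the return difference identity \cite{AM90}, its closed-loop characteristic polynomial $\chi$ is the monic Hurwitz polynomial with
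\begin{align*}
\chi(\mu)\chi(-\mu)&=(\mu^2+2\gamma)^2-\kappa^2\mu^2+(\kappa+3\gamma)^2-\mu^2 .
\end{align*}
Condition \eqref{E1} says that $\ddot z+2\dot z+2z=0$ on every trajectory, that is, $\chi(\mu)=\mu^2+2\mu+2$. In this case $\chi(\mu)\chi(-\mu)=\mu^4+4$. The NCE system is therefore equivalent to
\begin{equation}\label{conic}
4\gamma=\kappa^2+1,\qquad 4\gamma^2+(\kappa+3\gamma)^2=4 .
\end{equation}
Eliminating $\gamma$ gives
\[
13\kappa^4+24\kappa^3+42\kappa^2+24\kappa-51=0 .
\]
This polynomial is strictly convex and is negative at zero. It has exactly two real roots, and both are simple.

At the optimal regulator, $V_1$ is stationary in the gain of $u$. Hence the linearization of \eqref{E2} forces that gain to follow the optimal one as $(\kappa,\gamma)$ varies. Since $\mG$ is invertible, Lemma \ref{lem:G} shows that the linearization of \eqref{E1} keeps $\chi$ fixed. A kernel vector of the Jacobian thus solves the linearization of \eqref{conic}, and it vanishes because the roots are simple. \endproof

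\begin{remark}
By the detectability just shown and Remark \ref{rem:dev}, the equilibria in \emph{iii)} are Nash against all adapted deviations for large $N$. They also satisfy $\sup_{N,i}\|\mathbf P_i\|_{l_1}<\infty$, where $\|\cdot\|_{l_1}$ is the sum of the absolute values of the entries, since $V_i$ is a bounded form in $(x_i,x_1,z)$. The bound used in \emph{\cite{H21}} therefore does not prevent a major player from appearing on the infinite horizon.
\end{remark}

\begin{remark}
For $n>1$, take the direct sum of this example with $n-1$ scalar models having $A=\rho/2$, $B=1$, $Q=4$ and $F=\Gamma=0$. These add the eigenvalue $-2$ to $A_c$ and the eigenvalues $\pm2$ to $\mH$, and they leave $\sigma$ unchanged. The hypotheses of Theorem \ref{th:exist} hold. They persist under small changes of all coefficients, because $\mH$ has no imaginary eigenvalue. Hence they hold on a nonempty open set of parameters for every $n=n_1$.
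\end{remark}

\section{Conclusion}\label{sec:con}

On the infinite horizon, the limits of uniformly stable linear equilibria of a game with identical players are governed by an NCE system with major players and common noise. The major player model is therefore needed even when the data do not distinguish any player. Determinacy of the mean field game rules out both features. We have not shown that indeterminacy always produces them, and our converse does not cover degenerate or infinite dimensional solutions. Nonlinear and nonstationary equilibria are outside the scope of the results.

\section*{Appendix A: Proofs of Theorems \ref{th:limit} and \ref{th:det}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

We begin with a trace inequality in the spirit of Bode's sensitivity integral. Its constant does not depend on the dimension.

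\begin{lemma}\label{lem:trace}
On a finite dimensional Euclidean space, let $\bA=\bA_0+\bR-\sum_{i\in\cU}\bB_iL_i$, where $\bA_0+\bA_0^*\le-2\lambda I$ with $\lambda>0$, and $\|\bB_i\|\le b_0$. Suppose that for each $i\in\cU$ there is $O_i\ge0$ with
\[
\bA^*O_i+O_i\bA+L_i^*L_i=0,\qquad L_i=\bB_i^*O_i+\phi_i,\qquad \tau_i:=\Tr(\bB_i^*O_i\bB_i)\ge\tau>0 .
\]
Then $|\cU|\le C(\lambda,b_0,\tau)\big(\|\bR\|^2+\sum_{i\in\cU}\|\phi_i\|^2\big)$.
\end{lemma}

\proof Let $O=\sum_{i\in\cU}O_i$. For $\epsilon>0$ put $Y=(\epsilon I+O)^{-1}$, $K=OY=I-\epsilon Y$ and $l_i=\|L_iY^{1/2}\|$. Sum the Lyapunov equations, multiply by $Y$, and take the trace. Since $0\le K\le I$,
\begin{equation}\label{tr}
\sum_{i\in\cU}\big(2\Tr(L_iK\bB_i)-l_i^2\big)=2\Tr\big(K(\bA_0+\bR)\big)\le-2\lambda\Tr K+2\|\bR\|\sqrt{\Tr K}\le\frac{\|\bR\|^2}{2\lambda}.
\end{equation}
From $O_i\le O$ we get $O_iYO_i\le O_i$. Together with $Y\le I/\epsilon$, this gives
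\[
l_i\le\sqrt{\tau_i}+\|\phi_i\|/\sqrt\epsilon,\qquad \Tr(L_iK\bB_i)\ge\tau_i-b_0\|\phi_i\|-\sqrt\epsilon\,b_0l_i .
\]
Using $(x+y)^2\le\frac32x^2+3y^2$, we see that the $i$th term on the left of \eqref{tr} is at least
\[
2\tau_i-2b_0\|\phi_i\|-(l_i+\sqrt\epsilon\,b_0)^2\ge\frac{\tau_i}2-7\epsilon b_0^2-\frac7\epsilon\|\phi_i\|^2 .
\]
The choice $\epsilon=\tau/(28b_0^2)$ completes the proof. \endproof

\subsection*{Estimates for a uniformly stable sequence}

Equip $\R^{Nn}$ with the Euclidean norm
\[
|\bx|_*^2=|z|^2+\sum_j|x_j-z|^2 .
\]
Then $|\bx|_*^2\le\sum_j|x_j|^2$, and $|\mathbf 1\otimes x|_*=|x|$, where $\mathbf 1\otimes x=(x,\dots,x)$. Hilbert--Schmidt norms are taken with respect to $|\cdot|_*$. A linear map $L\bx=\sum_jL_jx_j$ into a Hilbert space satisfies
\begin{equation}\label{hs}
\sum_j\|L_j\|^2\le\|L\|^2=\sum_j\|L_j\|^2+\Big(1-\frac1N\Big)\Big\|\sum_jL_j\Big\|^2 .
\end{equation}
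For a linear function $f$ of the state, we write $f(t)=f(e^{\bA t}\bx)$. We let $\|f\|_\delta$ denote the Hilbert--Schmidt norm of the map $\bx\mapsto f(\cdot)\in L^2_\delta$.

Fix $\delta>0$ so small that $2\delta\le\rho-\rho'$, that $A_c+\delta I$ is Hurwitz, and that \eqref{dich} holds. With $s$ as in \eqref{infl}, put
\[
v_i=u_i+B^T(\Pi x_i+s),\qquad \bar v=\frac1N\sum_iv_i .
\]
The process $(X_1,\dots,X_N)$ is the sum of $e^{\rho t/2}e^{\bA t}X(0)$ and an independent centered term. Hence uniform stability and \eqref{hs} bound $\|x_i\|_\delta$ and $\|u_i\|_\delta$. Averaging and the formula for $s_z$ then give
\begin{equation}\label{apriori}
\|x_i\|_\delta+\|u_i\|_\delta+\|z\|_\delta+\|s\|_\delta+\|v_i\|_\delta+\|s\|\le C,\qquad \sum_j|g_j^N|^2+\Big|\sum_jg_j^N\Big|\le C .
\end{equation}

Let $H_i(t)=\partial z(t)/\partial x_i(0)$ and $h_i=|H_i|_0$. By \eqref{hs}, $\sum_ih_i^2\le C$. Let $\bB_i$ be the map that places $Bc$ in the $i$th component of $\bx$, for $c\in\R^{n_1}$. Set $\Upsilon_i(t)=v_i\circ e^{\bA t}\bB_i$. Define a linear function $\phi_i$ of the initial state by
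\begin{equation}\label{phi}
c^T\phi_i(\bx)=\cV\big((x_i,z(\cdot))\,;(0,H_iBc)\big),\qquad c\in\R^{n_1}.
\end{equation}
Then $|\phi_i(t)|\le Ch_i(|x_i(t)|+|z(t+\cdot)|_0)$, so that $\|\phi_i\|+\|\phi_i\|_\delta\le Ch_i$.

By \eqref{square}, $V_i=\cV(x_i,z(\cdot))+|v_i|_0^2$. Differentiate this identity along $\bB_i$ and use Definition \ref{def:eq}. On every trajectory we obtain
\begin{equation}\label{foc}
v_i(t)+\int_0^\infty\Upsilon_i(r)^Tv_i(t+r)dr=-\phi_i(t).
\end{equation}
Since $|\Upsilon_i|_0\le C\|v_i\|_\delta$, evaluation at $t=0$ gives
\begin{equation}\label{second}
\|v_i+\phi_i\|\le C\|v_i\|_\delta^2 .
\end{equation}
In particular $\|v_i\|\le C$ for all $i$. Let $\cU=\{i:|\Upsilon_i|_0^2>\delta/2\}$.

\begin{lemma}\label{lem:est}
We have $|\cU|\le C$, and the operator norm of $\bA$ is bounded uniformly in $N$. For $i\notin\cU$,
\begin{equation}\label{reg}
\|v_i\|+\|v_i\|_\delta\le Ch_i,\qquad \|v_i+\phi_i\|\le Ch_i^2 .
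\end{equation}
Consequently,
\begin{equation}\label{vbar}
\|\bar v\|_\delta\le\frac CN\Big(1+\sum_ih_i\Big)\le CN^{-1/2}.
\end{equation}
\end{lemma}

\proof The integral operator in \eqref{foc} has norm on $L_\delta^2$ at most
\[
\int_0^\infty e^{-\delta r}|\Upsilon_i(r)|dr\le|\Upsilon_i|_0/\sqrt{2\delta}.
\]
This is at most $1/2$ for $i\notin\cU$. Hence $\|v_i\|_\delta\le2\|\phi_i\|_\delta$, and \eqref{reg} follows from \eqref{second}.

By \eqref{square},
\[
\bA=I_N\otimes A_c+\bR+\sum_{i\in\cU}\bB_iv_i,\qquad \bR=\mathbf 1\otimes(Fz-Ms)+\sum_{i\notin\cU}\bB_iv_i .
\]
We have $\|\bR\|^2\le C(1+\sum_ih_i^2)\le C$. In the definition of $|\cdot|_*$, replace the norm of $\R^n$ by a Euclidean norm in which $A_c$ is strictly dissipative. This changes all norms by bounded factors and makes $\bA_0=I_N\otimes A_c$ uniformly dissipative. Let $L_i=-v_i$, and let $O_i$ represent the form $\bx\mapsto|v_i|_0^2$. Then $O_i$ satisfies the Lyapunov equation of Lemma \ref{lem:trace}, and $\tau_i=|\Upsilon_i|_0^2$. Equation \eqref{foc} at $t=0$ says that $L_i=\bB_i^*O_i+\phi_i$. The lemma gives $|\cU|\le C$, and the remaining assertions follow. \endproof

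Averaging the dynamics shows that $w=(z,s)$ satisfies
\begin{equation}\label{wdot}
\dot w=\mH w+(B\bar v,0).
\end{equation}
For $w\in\R^{2n}$, let $\mathcal Zw\in L^2_\delta$ be the first component of $e^{\mH t}\pi w$. By \eqref{dich}, \eqref{hs} and \eqref{vbar},
\begin{equation}\label{Hj}
\sum_j\big|H_j-\mathcal Z(0,g_j^N)\big|_0^2\le C/N .
\end{equation}

\subsection*{Proof of Theorem \ref{th:limit}}

We pass to subsequences without further mention, and add a superscript $N$ to the objects of the $N$-player game.

\medskip
\noindent Step 1: Splitting the influences

Label the players of $\cU$ first, and the others in order of decreasing $|g_j^N|$. Then $|g_j^N|\le Cj^{-1/2}$. We may assume that $g_j^N\to g_j$ for each $j$ and that $\sum_jg_j^N\to\Lambda$. Choose $k_N\to\infty$ so slowly that $k_N/N\to0$ and $\sum_{j\le k_N}|g_j^N-g_j|^2\to0$.

The entries of $(g_j^N)_{j>k_N}$ form $n^2$ vectors with bounded Euclidean norms and with maximum norms tending to zero. Their sums are $O(\sqrt{k_N})$, so centering them changes them by $o(1)$ in Euclidean norm. We may assume that the Gram matrix of the centered vectors converges, with a limit of rank $p\le n^2$. Take the linear combinations that correspond to the nonzero eigenvalues of the limit, and orthonormalize them. This gives orthonormal vectors $e_1,\dots,e_p\in\R^N$, supported on $j>k_N$ and with sum zero, and fixed matrices $\hat g_\alpha$, such that
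\begin{equation}\label{tail}
\max_{\alpha,j}|e_{\alpha j}|\to0,\qquad \sum_{j>k_N}\Big|g_j^N-\sum_\alpha e_{\alpha j}\hat g_\alpha\Big|^2\to0 .
\end{equation}
The two formulas in the theorem follow.

\medskip
\noindent Step 2: Convergence of the feedback laws

Let $\mX$ be the space of order $(\infty,p)$. Define uniformly bounded maps $\iota_N:\mX\to(\R^{Nn},|\cdot|_*)$ by
\[
(\iota_N\xi)_j=z+y_j\quad(j\le k_N),\qquad (\iota_N\xi)_j=z+\sum_\alpha e_{\alpha j}\zeta_\alpha\quad(j>k_N).
\]
For fixed $\xi$, the mean of $\iota_N\xi$ tends to $z$, and
\[
s^N(\iota_N\xi)\to s(\xi):=\Lambda z+\sum_jg_jy_j+\sum_\alpha\hat g_\alpha\zeta_\alpha .
\]
By \eqref{dich}, \eqref{vbar} and \eqref{wdot}, we have $\mG\xi=(z,s(\xi))\in\cS$. Moreover, the path $z^N$ started from $\iota_N\xi$ converges to $\mathcal Z\mG\xi$ in $L^2_\delta$.

By weak compactness and a diagonal argument, $v_j^N\circ\iota_N$ converges pointwise to a linear map $v_j$ for each $j$. Lemma \ref{lem:est} gives $\sum_j\|v_j\|^2<\infty$. By \eqref{Hj} and Step 1, the sequences $(h_j)_{j\le k_N}$ have uniformly small tails in $l^2$ as $N\to\infty$. Together with \eqref{reg}, this yields
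\begin{equation}\label{head}
\sum_{j\le k_N}|v_j^N(\iota_N\xi)-v_j(\xi)|^2\to0 .
\end{equation}

For large $N$, no $j>k_N$ lies in $\cU$, and $\max_{j>k_N}h_j\to0$. Thus $\sum_{j>k_N}h_j^4\to0$. By \eqref{reg}, we may replace $(v_j^N)_{j>k_N}$ by $(-\phi_j)_{j>k_N}$ with an error that vanishes in $l^2$. In \eqref{phi}, the state $(\iota_N\xi)_j$ tends to $z$ uniformly in $j>k_N$. By \eqref{Hj} and \eqref{tail}, we may also replace $H_j$ by $\sum_\alpha e_{\alpha j}\mathcal Z(0,\hat g_\alpha)$. Therefore
\begin{equation}\label{dust}
\sum_{j>k_N}\Big|v_j^N(\iota_N\xi)-\sum_\alpha e_{\alpha j}\hat v_\alpha(\xi)\Big|^2\to0,\qquad
\hat v_\alpha:=-\tfrac12B^T\partial_{\zeta_\alpha}\cV(z,\mathcal Z\mG\xi).
\end{equation}

\medskip
\noindent Step 3: The consistency conditions

Define $\mA$ by \eqref{aug}. The limits in Step 2 give $|\bA\iota_N\xi-\iota_N\mA\xi|_*\to0$. The operators are uniformly bounded, so Duhamel's formula gives
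\[
|e^{\bA t}\iota_N\xi-\iota_Ne^{\mA t}\xi|_*\to0
\]
locally uniformly in $t$. By \eqref{apriori} the tails in time are uniformly small. Hence the paths of $z$, $s$, $x_j$, $u_j$ and $v_j$ converge in $L^2$ to those generated by $\mA$. In particular $z^\xi=\mathcal Z\mG\xi$, so \eqref{E1} and \eqref{E3} hold.

By Lemma \ref{lem:est} and Fatou's lemma, $\sum_j|v_j|_0^2\le C|\xi|^2$ along the trajectory from $\xi$. Also $\hat v_\alpha$ is a linear function of $\mG\xi$, which decays exponentially. As $A_c$ is Hurwitz, $\int_0^\infty|e^{\mA t}\xi|^2dt\le C|\xi|^2$. By Datko's theorem \cite{D70}, square integrability of all trajectories implies exponential stability.

Finally, $V_j^N\circ\iota_N\to V_j$ pointwise, and so do the associated bilinear forms. For $j\le k_N$, changing $y_j$ changes only the $j$th component of $\iota_N\xi$. Thus the condition in Definition \ref{def:eq} passes to the limit and gives \eqref{E2}.

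\medskip
\noindent Step 4: The law of the mean field

By \eqref{wdot}, the process $w^N=(X^{(N)},\sum_jg_j^NX_j)$ satisfies
\[
dw^N=\Big(\mH+\frac\rho2I\Big)w^Ndt+(B\bar v(X),0)dt+\sum_j(N^{-1}D,\,g_j^ND)dW_j .
\]
The It\^o isometry, \eqref{hs} and \eqref{vbar} give $E\int_0^T|\bar v(X)|^2dt\le C_T\|\bar v\|_\delta^2\to0$. The initial value converges to $(\alpha_0,\Lambda\alpha_0)$. By Step 1, the covariance of the driving Brownian motion converges to that in \eqref{sde}. Hence $w^N$ converges in law to the solution of \eqref{sde}. \endproof

\subsection*{Proof of Theorem \ref{th:det}}

Suppose $\cS_0=\{0\}$. If $\dim\cS=n$, then $\cS$ is the graph of a matrix $\Lambda$, which is a solution of order $(0,0)$. By Lemma \ref{lem:G}, a kernel vector $\Lambda'$ of the Jacobian has $(0,\Lambda'z)\in\cS_0$ for all $z$, so it vanishes. Theorem \ref{th:real} now gives a symmetric uniformly stable sequence.

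Conversely, take any uniformly stable sequence. On $\cS$ we have $|w|\le C|z|$. Therefore \eqref{dich} implies that every solution of \eqref{wdot} in $L^2_\delta$ satisfies
\begin{equation}\label{detest}
|w|_\delta\le C(|z(0)|+|\bar v|_\delta).
\end{equation}
Apply this to initial states supported on one player, and sum over the players. By \eqref{hs} and \eqref{vbar}, $\sum_jh_j^2\le C/N$. Then \eqref{vbar} improves to $\|\bar v\|_\delta\le C/N$, and \eqref{detest} gives $h_j\le C/N$ for every $j$.

Applied to the initial states $\mathbf 1\otimes x$, estimate \eqref{dich} shows that $\cS$ projects onto $\R^n$. Hence $\dim\cS=n$, the space $\cS$ is the graph of some $\Lambda$, and $\|s-\Lambda z\|\le C/N$.

We now apply Lemma \ref{lem:trace} again, this time with
\[
\bA_0=I_N\otimes A_c+\mathbf 1\otimes(F-M\Lambda)z .
\]
This operator acts as $A_c$ on each $x_j-z$, and as the Hurwitz matrix $A_c+F-M\Lambda$ on $z$. It is uniformly dissipative after a suitable choice of the two norms on $\R^n$. The remainder satisfies $\|\bR\|^2+\sum_i\|\phi_i\|^2\le C/N$, so $\cU$ is empty for large $N$. By \eqref{reg}, $\|v_i\|+\|v_i\|_\delta\le C/N$ for all $i$. This proves ii).

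For i), take two uniformly stable sequences and a common $\delta$. Let $\Delta$ denote differences between their paths from the same initial state. The estimate \eqref{detest} applies to $\Delta w$, with $\Delta z(0)=0$. With \eqref{square} it gives
\[
\|\Delta z\|_\delta\le C\|\Delta\bar v\|_\delta,\qquad \|\Delta x_i\|_\delta\le C(\|\Delta z\|_\delta+\|\Delta v_i\|_\delta).
\]
Subtract the two versions of \eqref{foc}. For both sequences $h_i+\|v_i\|_\delta+|\Upsilon_i|_0\le C/N$, and we also have $|\Delta\Upsilon_i|_0\le C\|\Delta v_i\|_\delta$. For large $N$ it follows that
\[
\|\Delta v_i\|_\delta\le C\big(|\Delta H_i|_0+N^{-1}\|\Delta z\|_\delta\big).
\]
By \eqref{hs}, $\frac1N\sum_i|\Delta H_i|_0\le N^{-1/2}\|\Delta z\|_\delta$. Averaging over $i$ therefore gives $\|\Delta z\|_\delta\le CN^{-1/2}\|\Delta z\|_\delta$. For large $N$ we conclude that $\Delta z=0$, and then $\Delta v_i=\Delta x_i=0$ for all $i$. The two equilibria coincide, and they agree with the symmetric one constructed above. \endproof

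\end{document}
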